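# Zeroth-Order Optimisation of Nonconvex Composite Objectives from a Near-Optimal, Dimension-Free Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Sivrikaya and Albayrak find an $\epsilon$-stationary point of a stochastic nonconvex composite objective in the $\ell_1$ geometry using $\tilde O((\ln d)^2\epsilon^{-3})$ samples and function evaluations. We show that $\tilde O(\epsilon^{-2})$ samples suffice if stored samples may be evaluated again. This number is independent of the dimension and of the size of the decision set, and it is optimal up to logarithmic factors. The algorithm makes $\tilde O(\epsilon^{-3}\ln d)$ evaluations, meets a stronger stationarity criterion, and can be run without knowing any problem constant. For the original entropy-like criterion, the dimension also disappears from the number of evaluations.

## 1 Introduction

We consider the problem
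$$\min_{x\in\mathcal K}\ f(x)=l(x)+r(x),\qquad l(x)=\mathbb E_\xi[l(x;\xi)].$$
The convex regulariser $r$ and the closed convex set $\mathcal K\subseteq\mathbb R^d$ are known. The smooth, nonconvex losses $l(\cdot;\xi)$ are accessible only through their values. An algorithm spends two resources: independent *samples* $\xi$, and *evaluations* $l(x;\xi)$.

The main theorem of Shao, Sivrikaya and Albayrak [22] concerns their algorithm ZO-ExpStorm. It assumes that the losses are Lipschitz and smooth in the Euclidean norm, that $\mathcal K$ lies in an $\ell_1$ ball, and that $f$ is bounded. They report $\tilde O((\ln d)^2\epsilon^{-3})$ evaluations for reducing the $\ell_1$ norm of a generalised gradient map to $\epsilon$. Every sample is evaluated four times and then discarded, so the number of samples has the same order.

Estimating the gradient at one fixed point already takes about $\epsilon^{-2}$ samples. We prove that, up to logarithmic factors, the entire optimisation takes no more. The difficulty is that the iterates depend on any samples that are reused. In high dimension this dependence cannot be handled by uniform convergence, even on the unit $\ell_1$ ball.

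Our contributions are the following.

- We reduce the number of samples from $\tilde O((\ln d)^2\epsilon^{-3})$ to a dimension-free $\tilde O(\epsilon^{-2})$, using $\tilde O(\epsilon^{-3}\ln d)$ evaluations and $O(\epsilon^{-2})$ proximal steps (Theorem 3). The leading term of the sample bound is tight up to logarithmic factors (Proposition 1).
- The guarantee allows unbounded $\mathcal K$ and $f$. It controls the gradient map for all stepsizes and all distance-generating functions at once (Lemma 2).
- The same orders are attained without knowledge of the problem constants (Corollary 1).
- For the criterion of [22], we obtain $\tilde O(\epsilon^{-2})$ samples and $\tilde O(\epsilon^{-3})$ evaluations, both independent of $d$ (Theorem 4).

The one additional capability we require is to evaluate a stored sample again.

Section 2 discusses earlier work. Section 3 constructs a general estimator, which Section 4 applies to optimisation. Section 5 concludes, and the appendix contains the proofs.

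## 2 Related Work

Recursive gradient methods such as SPIDER [11] and STORM [9], and their adaptive versions [16], use about $\epsilon^{-3}$ fresh samples. The matching Euclidean lower bound of [1] counts oracle calls. In the geometry considered here, Xie, Bi and Liu [24] use $O((\ln d)^{2/3}\epsilon^{-10/3})$ stochastic gradients. We adopt their stationarity measure and, like them, add a nonsmooth term to a Euclidean proximal step. For deterministic objectives with approximately sparse gradients, Qiu and Tong [20] obtain a $\ln\ln d$ dependence. Our dyadic recursion follows the tree-based methods of [2, 3], and our removal of unknown constants follows the grid search of [4].

Sample reuse has been analysed through uniform convergence of gradients [13] and through differential privacy [25]. For general smooth losses, the resulting bounds depend on $d$.

In adaptive data analysis, privacy answers $k$ scalar queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ samples [5]. The lower bound has order $\sqrt k/\alpha+\alpha^{-2}$ [23]; see [14] for recent work on this gap. Our estimator has the latter order, but we claim no priority for the scalar case. Applying a scalar result coordinate by coordinate would introduce a factor $\sqrt d$ in the samples and a factor $d$ in the evaluations. Section 3 avoids both, although it sees each vector only through directional measurements.

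The construction borrows several tools:

- holdout tests [10], and updates triggered by failed tests [15];
- the exponential mechanism [18], and amplification by subsampling [17];
- one-bit responses from random samples [6];
- charging the loss of stability only to failed tests [8], and stability in relative entropy [12];
- variational estimation of density ratios [19];
- CountSketch [7].

We prove the properties of these tools that we need.

## 3 Generalised Mean Estimation from Reused Samples

### 3.1 Queries and Probes

A *query* in dimension $p$ with tolerance $\zeta$ is a pair $(v,q)$ of measurable maps such that
$$\|v(\xi)\|_2\le1,\qquad |q(\xi,u)-\langle v(\xi),u\rangle|\le\zeta\quad\text{for all }\xi\text{ and }u\in\{-1,0,1\}^p.$$
Its mean is $\mu=\mathbb E[v(\xi)]$. An estimator accesses the query only through *probes*, which are evaluations of $q$. In Section 4, $v$ will be a scaled gradient or gradient difference, and $q$ a finite difference.

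Queries are *adaptive* if the caller chooses each one from the earlier answers and its own independent randomness. The caller may know the distribution of $\xi$. A single fixed query is handled by the Rademacher estimator.

**Lemma 1.** *Fix a query and a set $I$ of at most $Q$ coordinates. Draw a pool of $n$ samples. Let $\tilde\mu$ be the average of $\lceil n\ln(2Q)\rceil$ terms $q(\xi,u)u$, each with an independent uniform choice of $\xi$ from the pool and of $u$ from $\{\pm1\}^p$. For every $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\max_{i\in I}|\tilde\mu_i-\mu_i|\le\zeta+7\sqrt{t/n}.$$

### 3.2 A Chain of Reweighted Pools

Fix the number $k$ of queries, and let $\alpha,\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, set
$$J=\Big\lceil C_0\ln\frac{2kp}{\alpha\delta}\Big\rceil,\quad a=\frac{\alpha}{8J},\quad m=\Big\lceil\frac{J^3}{a^2}\Big\rceil,\quad n=m+\Big\lceil\frac{J^5\sqrt k}{a}\Big\rceil,\quad M=\Big\lceil\frac{km}{n}\Big\rceil.$$
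Write $[t]_c$ for the projection of $t$ onto $[-c,c]$.

The estimator holds independent pools $S_0,\dots,S_J$ of $n$ samples each. It maintains functions $\theta_0,\dots,\theta_{J-1}$ of $\xi$, which start at zero and persist between queries. For the current query, define
$$W_J=1,\qquad W_j=W_{j+1}\big(1+[\theta_j]_{1/J}\big),\qquad Y_j(\xi,u)=W_j(\xi)\,[q(\xi,u)]_{\sqrt J}.$$
Thus $0\le W_j\le3$ and $|Y_j|\le3\sqrt J$. Only the values of $\theta_j$ on the pools are stored.

**Algorithm 1 (answering a query).**

1. For $j=0,\dots,J-1$, *test link $j$*:
   - For $i\in\{j,j+1\}$, let $Z_i$ be the average of $Y_i(\xi,u)u$ over a fresh uniform $m$-subset of $S_i$, with a fresh Rademacher vector $u$ for each term.
   - Give the outcome "pass" the score $4a$. Give each $(\sigma,b)\in\{\pm1\}\times\{1,\dots,p\}$ the score $\sigma(Z_{j+1}-Z_j)_b$.
   - Draw an outcome with probability proportional to $\exp(J\cdot\text{score}/a)$.
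2. An outcome $(\sigma,b)$ is a *hit* and interrupts step 1. If it is the $M$-th hit since the pools were drawn, abort. Otherwise, update
$$\theta_j\leftarrow\theta_j+\tfrac a9\chi,\qquad \chi(\xi)=\sigma W_{j+1}(\xi)\,[q(\xi,e_b)]_1,$$
and restart step 1.
3. Once all links pass, repeat the following $m$ times. Draw $\xi$ uniformly from $S_0$, a Rademacher vector $u$, and a sign $\beta$ with mean $Y_0(\xi,u)/(6\sqrt J)$. Return the average of the vectors $6\sqrt J\beta u$.

After an abort, a new copy with fresh pools and zero functions $\theta_j$ takes over the pending query. After $J$ aborts, all remaining answers are zero.

**Theorem 1.** *For $k$ adaptive queries with tolerance $a/24$, with probability at least $1-\delta$, every answer of Algorithm 1 is within $\alpha$ of the corresponding mean in the maximum norm. The algorithm always uses $O(J^8(\alpha^{-2}+\sqrt k/\alpha))$ samples and $O(J^7k/\alpha^2)$ probes.*

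*Sketch of the proof.* Every hit makes $\theta_j$ better at distinguishing $S_j$ from $S_{j+1}$. The pools have the same distribution, so this is possible only to the extent that the outcomes reveal information about individual samples. For $j\ge1$, that information is in turn bounded by the expected numbers of hits on the two adjacent links. Together, these bounds force the number of hits to decay geometrically along the chain. The last pool therefore behaves like fresh data, and the passed tests transfer its accuracy to the first pool.

### 3.3 Removing the Dimension

For queries in dimension $d$, put $\gamma=\alpha/7$ and $p=\lceil(2k/(\alpha\delta))^{C_1}\rceil$, where $C_1$ is a sufficiently large absolute constant. Run Algorithm 1 in dimension $p$ with accuracy $\gamma/4$ and failure probability $\delta/3$. Let $\zeta(k,\alpha,\delta)$ be the tolerance that Theorem 1 requires for this run. Keep one additional pool $S^*$ of $\lceil196\gamma^{-2}\ln(6k/\delta)\rceil$ samples.

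Suppose that the caller will read at most $Q$ entries of each answer. It may read them adaptively and at any later time. A query $(v,q)$ is handled as follows.

1. Draw a fresh $p\times d$ matrix $A$ with $Ae_i=\varsigma_ie_{\pi(i)}$, where the signs $\varsigma_i$ and buckets $\pi(i)$ are independent and uniform.
2. Give Algorithm 1 the probe map $q(\xi,A^\top u)/2$, and let $z$ be twice its answer.
3. Compute $\tilde\mu$ from $S^*$ as in Lemma 1.
4. Define entry $i$ of the answer by
$$\varsigma_i z_{\pi(i)}\,\mathbf 1\{|z_{\pi(i)}|>5\gamma,\ |\tilde\mu_i|>2\gamma\}.\tag{1}$$

The pool $S^*$ only identifies which coordinate dominates a large bucket. With high probability this is determined by the population mean, so reusing $S^*$ causes no overfitting.

**Theorem 2.** *Consider $k$ adaptive queries in dimension $d$ with tolerance $\zeta(k,\alpha,\delta)$. With probability at least $1-\delta$, for each query there is a vector $\hat\mu$ that agrees with all entries read and satisfies*
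$$\|\hat\mu-\mu\|_\infty\le\alpha,\qquad|\operatorname{supp}\hat\mu|\le13/\alpha^2.$$
*Up to fixed powers of $\ln(2k/(\alpha\delta))$, the estimator uses $O(\alpha^{-2}+\sqrt k/\alpha)$ samples and $O(k\alpha^{-2}\ln(2Q))$ probes.*

## 4 Zeroth-Order Recursive Gradient with Reused Samples

### 4.1 Assumptions and Stationarity

**Assumption 1.** Every $l(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient on $\mathbb R^d$ with respect to $\|\cdot\|_2$. Moreover, $\nabla l(x)=\mathbb E[\nabla l(x;\xi)]$.

**Assumption 2.** The function $h$, equal to $r$ on $\mathcal K$ and $+\infty$ elsewhere, is proper, closed and convex. The starting point $x_0\in\operatorname{dom}h$ satisfies $f(x_0)-\inf_{\mathcal K}f\le R$.

Both hold in the setting of the main theorem of [22]. We measure stationarity by
$$\operatorname{res}(x)=\inf\{\|\nabla l(x)+s\|_\infty:\ s\in\partial h(x)\}.$$
The criterion of [22] is the $\ell_1$ norm of the gradient map
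$$\mathcal G(x,\eta)=\eta(x-x^+),\qquad x^+=\arg\min_y\{\langle\nabla l(x),y\rangle+h(y)+\eta\mathcal B_\phi(y,x)\},$$
where $\mathcal B_\phi$ is a Bregman divergence. For $\mathcal K$ inside the $\ell_1$ ball of radius $D$, they use
$$\phi_D(x)=(D+1)\sum_i\big((|x_i|+\tfrac1d)\ln(d|x_i|+1)-|x_i|\big),$$
which is $1$-strongly convex with respect to $\|\cdot\|_1$ on that ball [22, Section 3.3].

**Lemma 2.** *Let $s\in\partial h(x)$ and $w=\nabla l(x)+s$.*

*(a) If $\phi$ is differentiable and $1$-strongly convex on $\mathcal K$ with respect to $\|\cdot\|_1$, then $\|\mathcal G(x,\eta)\|_1\le\|w\|_\infty$ for every $\eta>0$.*

*(b) Let $\mathcal K$ lie in the $\ell_1$ ball of radius $D$, let $\phi=\phi_D$, and let $\eta\ge4G/(D+1)$. Suppose that $|w_i|\le\epsilon$ outside a set $F$, that $|w_i|\le2G$ on $F$, and that $\sum_{i\in F}(|x_i|+1/d)\le\epsilon^2/(16G^2)$. Then $\|\mathcal G(x,\eta)\|_1\le3\epsilon$.*

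### 4.2 The Algorithm

Let $0<\epsilon\le G$ and $\delta\in(0,1)$. Set
$$\rho=\frac{\epsilon}{4L},\qquad T=\Big\lfloor\frac{64LR}{\epsilon^2}\Big\rfloor+1,\qquad B=\Big\lceil\log_2\frac{4G}{\epsilon}\Big\rceil,\qquad c_j=\frac{2^j\epsilon}4.$$
For each level $j=0,\dots,B$, create an independent estimator from Theorem 2 with
$$k_j=\lceil T/2^j\rceil,\qquad \alpha_j=\frac{2^{-j}}{B+1},\qquad \delta_j=\frac{\delta}{B+1},\qquad Q=d.$$
Probes are obtained by replacing each $\langle\nabla l(x;\xi),u\rangle$ with $(l(x+\nu u;\xi)-l(x;\xi))/\nu$, where $\nu=\min_j c_j\zeta(k_j,\alpha_j,\delta_j)/(Ld)$.

**Algorithm 2.** For $t=0,\dots,T-1$:

1. Let $j\le B$ be the largest integer such that $2^j$ divides $t$. Use the estimator of level $j$ as follows.
   - If $j=B$, submit $v=\nabla l(x_t;\cdot)/c_B$ and set $g_t=c_B\cdot\text{answer}$.
   - Otherwise, put $t'=t-2^j$, submit $v=(\nabla l(x_t;\cdot)-\nabla l(x_{t'};\cdot))/c_j$, and set $g_t=g_{t'}+c_j\cdot\text{answer}$.
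2. Compute
$$y_t=\arg\min_y\Big\{\langle g_t,y\rangle+h(y)+\frac\epsilon4\|y-x_t\|_1+\frac L2\|y-x_t\|_2^2\Big\},\tag{2}$$
together with a subgradient $s_t\in\partial h(y_t)$ satisfying its optimality condition.
3. If $\|y_t-x_t\|_2\le\rho$, return $(y_t,s_t)$. Otherwise, set $x_{t+1}=x_t+\rho(y_t-x_t)/\|y_t-x_t\|_2$.

Problem (2) is convex and needs no oracle calls. For elastic net regularisation with box constraints, it splits into scalar piecewise quadratic problems and takes $O(d)$ operations.

From now on, $\tilde O$ hides fixed powers of $\ln(2(G^2+LR)/(\epsilon^2\delta))$. It never hides a dependence on $d$.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 returns $(x,s)$ with $s\in\partial h(x)$ and $\|\nabla l(x)+s\|_\infty\le\epsilon$. It solves (2) at most $T$ times and uses*
$$\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{\sqrt{GLR}}{\epsilon^{3/2}}\Big)\ \text{samples}\qquad\text{and}\qquad\tilde O\Big(\Big(\frac{GLR}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\ln(2d)\Big)\ \text{evaluations}.$$

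The theorem of [22] holds in expectation and requires no tuning. Both properties can be retained.

**Corollary 1.** *There is an algorithm whose only parameter is an integer $N\ge2$, with the following properties. Up to powers of $\ln N$, it uses $O(N^2)$ samples, $O(N^2)$ proximal steps and $O(N^3\ln(2d))$ evaluations. Under Assumptions 1 and 2, if $N\ge\Lambda_*:=\max\{1,G,L,R\}$, its output satisfies*
$$\mathbb E[\operatorname{res}(x)^2]=O(\Lambda_*^2/N^2).$$

By Lemma 2(a), the same bound holds for $\mathbb E[\sup_{\eta>0}\|\mathcal G(x,\eta)\|_1^2]$. In terms of the total number $n$ of samples, the squared gradient map therefore decays as $\tilde O(1/n)$ in every dimension. The rate in [22] is $n^{-2/3}$, multiplied by logarithms of $n$ and $d$.

### 4.3 The Entropy-Like Geometry

Lemma 2(b) tolerates large errors on a few very small coordinates. The algorithm can thus leave most entries of $g_t$ unread. Let $\mathcal K$ lie in the $\ell_1$ ball of radius $D$, and set
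$$\Sigma=\sum_{j=0}^B\frac{13k_j}{\alpha_j^2},\qquad\tau=\frac{\epsilon^2}{256\,\Sigma\, G(G+L)}.$$
If $d<1/\tau$, run Algorithm 2 unchanged. Otherwise, make these changes.

- Use $Q=\lceil(T+\Sigma+1)D/\tau\rceil$.
- Maintain a set $I$, initially $\{i:|x_{0,i}|>\tau\}$, and read only entries in $I$. Let $g_t^I$ equal $g_t$ on $I$ and zero elsewhere.
- Solve (2) with $g_t^I$, then add $\{i:|y_{t,i}|>\tau\}$ to $I$. Repeat until this addition leaves $g_t^I$ unchanged.
- Give up if more than $T+\Sigma$ solutions of (2) are needed in total.

**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, this variant returns $x$ with $\|\mathcal G(x,\eta)\|_1\le3\epsilon$ for $\phi=\phi_D$ and all $\eta\ge4G/(D+1)$. It has the sample bound of Theorem 3 and makes*
$$\tilde O\Big(\Big(\frac{GLR}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\ln\frac{2(D+1)(G+L)}{\epsilon}\Big)$$
*evaluations, regardless of $d$.*

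### 4.4 Optimality

The following standard two-point bound is analogous to a result in [2].

**Proposition 1.** *Let $\epsilon\le G/8$ and $R\ge4\epsilon$. Suppose an algorithm finds $x$ with $\operatorname{res}(x)\le\epsilon$ with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2. Then it needs at least $G^2/(288\epsilon^2)$ samples, even with unlimited evaluations and $d=D=1$. The same holds for the criterion $\|\mathcal G(x,\eta)\|_1\le\epsilon$ with $\phi=\phi_D$ and $\eta>\epsilon$.*

In this range, the sample bound of Theorem 3 is therefore tight up to logarithmic factors whenever $\epsilon\le G^3/(LR)$.

Minimising the empirical objective cannot give a dimension-free bound, as an example in the spirit of [21] shows. Take the unit $\ell_1$ ball, $r(x)=\|x\|_1/32$, uniform $\xi\in\{\pm1\}^d$, and
$$l(x;\xi)=\sum_i\xi_i\big(\tfrac14-\|x-e_i\|_2^2\big)_+^2.$$
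The summands have disjoint supports, so $G\le1$ and $L\le2$. Draw $n$ samples and let $d\ge2^n$. With probability at least $1-1/e$, some coordinate $i$ equals $-1$ in all of them. The empirical objective is then negative at $e_i$ and zero at the origin, so all its minimisers are nonzero. However, $l\equiv0$ and $\langle s,x\rangle\ge\|x\|_1/32$ for $s\in\partial h(x)$. Every nonzero point thus has residual at least $1/32$.

## 5 Conclusion

For the problem class of [22], finding a stationary point takes essentially as few samples as estimating one gradient. The number of evaluations keeps its order in $\epsilon$, up to logarithmic factors, and depends less on $d$.

The result is theoretical. The constants and powers of the logarithms are large, the samples must be stored, and we report no experiments. We have not shown that the lower-order sample term or the evaluation bounds are optimal.

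## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $\bar v$ be the average of $v$ over the pool. We have $\mathbb E\|\bar v-\mu\|_2\le n^{-1/2}$, and replacing one sample changes this norm by at most $2/n$. McDiarmid's inequality gives $\|\bar v-\mu\|_2\le3\sqrt{t/n}$ with probability at least $1-e^{-t}$.

Condition on the pool. The variable
$$X=\langle v(\xi),u\rangle u_i-\bar v_i=(v_i(\xi)-\bar v_i)+u_i\sum_{i'\ne i}v_{i'}(\xi)u_{i'}$$
satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2}$, by Hoeffding's lemma applied first to $u$ and then to $\xi$. Put $m=\lceil n\ln(2Q)\rceil$. With probability at least $1-e^{-t}$, for every $i\in I$ the average of $m$ copies of $X$ has absolute value at most
$$2\sqrt{(t+\ln(2Q))/m}\le4\sqrt{t/n}.$$
Replacing the inner product by $q$ adds at most $\zeta$. ∎

### A.2 Proof of Theorem 1

We first analyse one copy, with the caller's randomness fixed. Taking $C_0$ large makes $J$ exceed any required absolute constant. It also makes any fixed polynomial in $k,p,J,1/\alpha,1/\delta$ smaller than $e^{J/12}$.

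Write $\hat{\mathbb E}_j$ for the average over $S_j$. The *transcript* $\Pi$ lists the test outcomes and the pairs $(u,\beta)$ from step 3. It omits the selected samples and the directions used in tests. It takes finitely many values, and it determines the queries, the answers and the functions $\theta_j$.

Let $M_j$ be the number of hits on link $j$, let $\bar M_j=\mathbb EM_j$, and put $\bar M_J=0$. For the analysis, we also apply the update at an aborting hit. There are at most $M\le k$ hits, $2kJ$ tests and $km$ signs.

**Step 1: concentration.** We have $\mathbb E_u[\langle v,u\rangle u]=v$ and $\Pr(|\langle v,u\rangle|>t)\le2e^{-t^2/2}$. Hence, for every $\xi$,
$$\|\mathbb E_u[Y_j(\xi,u)u]-W_j(\xi)v(\xi)\|_\infty\le3(a/24+2e^{-J/2})\le a/4.$$
Let $\mathcal E$ be the event that, throughout the run:

- every $Z_i$ is within $a/2$ of $\hat{\mathbb E}_i[W_iv]$ in the maximum norm;
- every test outcome has a score within $a$ of the largest score;
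- every answer is within $a$ of $\hat{\mathbb E}_0[W_0v]$ in the maximum norm.

Condition on the pools and the past. For a coordinate of $Z_i$, apply Hoeffding's inequality once to the subset, which is sampled without replacement, and once to the directions. Each deviation exceeds $a/8$ with probability at most $2e^{-J^2/1152}$. A coordinate of an answer deviates from its mean by more than $a/2$ with probability at most $2e^{-J^2/288}$. A test violates the second condition with probability at most $(2p+1)e^{-J}$. A union bound gives $\Pr(\mathcal E^c)\le e^{-J/2}$.

Put $\Delta_j=\hat{\mathbb E}_{j+1}[W_{j+1}v]-\hat{\mathbb E}_j[W_jv]$. On $\mathcal E$, every test of link $j$ satisfies
$$\text{pass}\ \Rightarrow\ \|\Delta_j\|_\infty\le6a,\qquad\qquad\text{hit }(\sigma,b)\ \Rightarrow\ \sigma\Delta_{j,b}\ge2a.\tag{3}$$

**Step 2: stability of one transcript entry.** Put $\omega=J^2/(an)$. Consider two collections of pools that differ in one sample of $S_j$, and fix a common past transcript. Let $P$ and $P'$ be the two laws of the next entry, and write $P'=(1+z)P$. Then $\mathbb E_Pz=0$. Moreover, $z=0$ unless the entry is a test of link $j-1$ or $j$, or $j=0$ and the entry comes from step 3.

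Consider a test. For fixed subsets and directions, replacing one summand changes each score by at most $6\sqrt J/m$. It therefore changes each outcome probability by a factor of at most $e^\kappa$, where $\kappa=12J^{3/2}/(am)\le1$.

Fix an outcome. Let $U$ and $U'$ be its probabilities given that the changed position is selected. Let $V$ be their common counterpart given that it is not selected. Then $U'\le e^\kappa\min\{U,V\}$, where the comparison with $V$ swaps that position for a uniform unselected one. Consequently,
$$P'-P=\frac mn(U'-U)\le\frac mn(e^\kappa-1)P\le\omega P.$$
By symmetry, $|z|\le\omega$. Since $\mathbb E_Pz=0$, we also have $P(\text{pass})|z(\text{pass})|\le\omega P(\text{hit})$. It follows that
$$\mathbb E_Pz^2\le2\omega^2P(\text{hit}).\tag{4}$$

Now consider an entry $(u,\beta)$. Given $u$, each sign has probability at least $1/4$, and this probability changes by at most $1/(2n)$. Hence
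$$z^2\le4/n^2\le\omega^2/m.\tag{5}$$

**Step 3: stability of the transcript.** Let $\mathsf P$ be the law of $(\xi,\Pi)$ for a fresh independent sample $\xi$. Let $\varrho_j$ be the density, with respect to $\mathsf P$, of the joint law of the first sample of $S_j$ and $\Pi$. Put $I_j=\mathbb E_{\mathsf P}[\varrho_j\ln\varrho_j]$.

Running the algorithm with that sample replaced by an independent copy, while recording the original sample, produces $\mathsf P$. By data processing, any convex divergence between these two joint laws is at most the expected divergence between the two transcript laws given the pools.

Use the chain rule, the inequality $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, and (4)–(5). This gives
$$I_0\le\omega^2k+2\omega^2\bar M_0,\qquad I_j\le2\omega^2(\bar M_{j-1}+\bar M_j)\quad(1\le j\le J).\tag{6}$$

We also need a tail bound. Let $1\le|\lambda|\le8J^2$. Since $\omega\le J^{-3}k^{-1/2}$, we have $|\lambda z|\le1/10$. Taylor's theorem yields
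$$\tfrac12\le(1+z)^\lambda\le1+\lambda z+2\lambda^2z^2.$$
With $y=8\lambda^2\omega^2$, (4) implies for every test that
$$\mathbb E_P\big[(1+z)^\lambda(1-y)^{\mathbf 1\{\text{hit}\}}\big]\le1+4\lambda^2\omega^2P(\text{hit})-\tfrac y2P(\text{hit})=1.$$
For a sign, (5) gives $\mathbb E_P(1+z)^\lambda\le1+2\lambda^2\omega^2/m$. Take successive conditional expectations along the transcript, and recall that there are at most $k$ hits. The $\lambda$-th moment of the transcript likelihood ratio, in either direction, is then at most
$$(1-y)^{-k}e^{2\lambda^2\omega^2k}\le e^{18\lambda^2\omega^2k}\le2.$$
As $t\mapsto t^\lambda$ is convex, $\mathbb E_{\mathsf P}\varrho_j^\lambda\le2$. Taking $\lambda=2$, and applying Markov's inequality with $\lambda=\pm8J^2$, we obtain
$$\mathbb E_{\mathsf P}\varrho_j^2\le2,\qquad\mathsf P\big(|\varrho_j-1|>\tfrac1{4J}\big)\le4e^{-J}.\tag{7}$$

**Step 4: the number of hits.** Define
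$$H(t)=\int_0^t[s]_{1/J}\,ds,\qquad\Phi_j=\hat{\mathbb E}_{j+1}[\theta_j]-\hat{\mathbb E}_j[\theta_j+H(\theta_j)].$$
The potential $\Phi_j$ starts at zero and changes only at hits on link $j$. At such a hit, on $\mathcal E$, (3) and the identity $W_j=W_{j+1}(1+H'(\theta_j))$ give
$$\hat{\mathbb E}_{j+1}[\chi]-\hat{\mathbb E}_j[(1+H'(\theta_j))\chi]\ge2a-6\cdot\tfrac a{24}\ge a.$$
Since $H'$ is $1$-Lipschitz and $|\chi|\le3$, the update raises $\Phi_j$ by at least $a^2/9-a^2/18=a^2/18$. On any event, an update changes $\Phi_j$ by at most $1$ in absolute value. At the end of the run, therefore,
$$\mathbb E\Phi_j\ge\frac{a^2}{18}\bar M_j-2ke^{-J/2}.\tag{8}$$

The algorithm is symmetric in the samples within each pool, and $\theta_j$ is determined by $\Pi$. Hence
$$\mathbb E\Phi_j=\mathbb E_{\mathsf P}\big[(\varrho_{j+1}-\varrho_j)\theta_j-\varrho_jH(\theta_j)\big].$$
Suppose both densities are within $1/(4J)$ of $1$. Then $c=(\varrho_{j+1}-\varrho_j)/\varrho_j$ satisfies $|c|\le1/J$, so $ct-H(t)\le c^2/2$ for all $t$. On this set, the integrand is at most
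$$2(\varrho_j-1)^2+2(\varrho_{j+1}-1)^2.$$
The function $t\ln t-t+1$ is nonnegative, and it is at least $(t-1)^2/4$ on $(0,2]$. This set therefore contributes at most $8(I_j+I_{j+1})$.

On the complement, use $H\ge0$, $|\theta_j|\le k$, (7) and the Cauchy–Schwarz inequality. The contribution is at most $8ke^{-J/2}$. Combining this with (8) gives
$$\bar M_j\le\frac{144}{a^2}(I_j+I_{j+1})+e^{-J/3}.$$

Now insert (6) and note that $288\omega^2/a^2\le288(m/n)^2/J^2\le m/(10n)$. With the convention $\bar M_{-1}=km/n$, we get
$$\bar M_j\le\tfrac1{10}(\bar M_{j-1}+2\bar M_j+\bar M_{j+1})+e^{-J/3}\qquad(0\le j<J).$$
The sequence $b_j=5^{-j-1}km/n+2e^{-J/3}$ satisfies the reverse inequality and dominates $\bar M_j$ at $j=-1$ and $j=J$. A positive maximum of $\bar M_j-b_j$ would be at most $2/5$ of itself, which is impossible. Thus
$$\bar M_j\le5^{-j-1}km/n+2e^{-J/3}.\tag{9}$$
In particular, $\sum_{j=0}^{J-1}\bar M_j\le M/2$. By Markov's inequality, the copy aborts with probability at most $1/2$.

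**Step 5: accuracy.** Couple the run with one in which link $J-1$ always passes. The queries in that run are independent of $S_J$. By Hoeffding's inequality, they all satisfy $\|\hat{\mathbb E}_Jv-\mu\|_\infty\le a$, except with probability $2kpe^{-J^3/2}$. The two runs coincide unless $M_{J-1}\ge1$, which by (9) has probability at most $k5^{-J}+2e^{-J/3}$.

An answer is given only after all links pass with the same weights. Hence, except with probability $e^{-J/4}$, (3) bounds the error of every answer by $a+6aJ+a\le\alpha$.

These bounds hold for each copy conditionally on the earlier ones. The total failure probability is at most $Je^{-J/4}+2^{-J}\le\delta$.

**Step 6: cost.** One copy holds $(J+1)n$ samples. It makes at most $4kJm$ probes in tests, $km$ probes for answers, and $(M-1)(J+1)n\le km(J+1)$ probes in updates. Multiplying by $J$ gives the stated bounds. ∎

### A.3 Proof of Theorem 2

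Draw the samples of all copies of Algorithm 1 in advance, and let $n_{\rm all}$ be their number. Using the same randomness, define an *ideal run* with two changes:

- Algorithm 1 receives the pair $(Av(\xi)/2,\ q(\xi,A^\top u)/2)$, with both components set to zero whenever $\|Av(\xi)\|_2>2$.
- Formula (1) uses $\mu_i$ in place of $\tilde\mu_i$. Call the resulting vector $\hat\mu$.

Since $A^\top u\in\{-1,0,1\}^d$, the ideal run submits valid queries. By Theorem 1, all its answers have error at most $\gamma/4$, except with probability $\delta/3$.

For $\|v\|_2\le1$, expanding in the random signs gives
$$\mathbb E_A(\|Av\|_2^2-\|v\|_2^2)^2\le2/p,\qquad\mathbb E_A\|Av\|_4^4\le\|v\|_4^4+3/p.\tag{10}$$
Call $i$ *heavy* if $|\mu_i|>p^{-1/6}$, and let $\mu^\circ$ be $\mu$ with its heavy entries set to zero. Each matrix $A$ is independent of its query and of the pools. For each query, consider four events.

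1. All $n_{\rm all}$ samples satisfy $\|Av(\xi)\|_2\le2$. By (10), this fails with probability at most $n_{\rm all}/p$.
2. We have $\mathbb E_\xi[\|Av\|_2\mathbf 1\{\|Av\|_2>2\}]\le\gamma/2$. Since $t\le(t^2-1)^2/4$ for $t\ge2$, this fails with probability at most $1/(p\gamma)$.
3. The heavy coordinates occupy distinct buckets. There are at most $p^{1/3}$ of them, so this fails with probability at most $p^{-1/3}$.
4. We have $\|A\mu^\circ\|_\infty\le\gamma$. By (10), this fails with probability at most $4p^{-1/3}/\gamma^4$.

For large $C_1$, we have $p^{-1/6}\le\gamma$, and all four events hold for all queries except with probability $\delta/3$. Assume that they hold and that Algorithm 1 is accurate. Then $\|z-A\mu\|_\infty\le\gamma$.

A bucket $b$ containing a heavy coordinate $i$ satisfies $|z_b-\varsigma_i\mu_i|\le2\gamma$. Every other bucket satisfies $|z_b|\le2\gamma$. Thus a bucket with $|z_b|>5\gamma$ contains exactly one coordinate with $|\mu_i|>3\gamma$, and all its other coordinates have $|\mu_i|\le\gamma$.

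The ideal answer estimates that coordinate to within $2\gamma$. Every coordinate that it sets to zero has $|\mu_i|\le7\gamma=\alpha$. Its support has size at most $1/(2\gamma)^2\le13/\alpha^2$.

The ideal run uses neither $S^*$ nor the probes made on $S^*$. We may therefore condition on the entire ideal run, including the positions read, and apply Lemma 1 with $t=\ln(6k/\delta)$. Except with probability $\delta/3$, we have $|\tilde\mu_i-\mu_i|\le\gamma$ at every position read. In buckets with $|z_b|>5\gamma$, the conditions $|\tilde\mu_i|>2\gamma$ and $|\mu_i|>2\gamma$ then agree at those positions.

Together with event 1, this shows by induction that the real and ideal runs submit the same queries and read the same entries. The costs follow from Theorem 1 and Lemma 1, because $J=O(\ln(2k/(\alpha\delta)))$. ∎

### A.4 Proof of Lemma 2

Put $\Delta=x^+-x$. The optimality condition for $x^+$ and the monotonicity of $\partial h$ give
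$$\eta\langle\nabla\phi(x^+)-\nabla\phi(x),\Delta\rangle\le-\langle w,\Delta\rangle.$$
The left side is at least $\eta\|\Delta\|_1^2$. Hölder's inequality proves (a).

For (b), put $o_i=|x_i|+1/d$. The $i$-th summand of $\phi_D$ has second derivative $(D+1)/(|t|+1/d)$. The left side is therefore also at least $\eta(D+1)\sum_i|\Delta_i|\ln(1+|\Delta_i|/o_i)$. Averaging the two lower bounds yields
$$\frac\eta2\|\Delta\|_1^2\le\epsilon\|\Delta\|_1+\sum_{i\in F}|\Delta_i|\Big(2G-\frac{\eta(D+1)}2\ln\Big(1+\frac{|\Delta_i|}{o_i}\Big)\Big).$$
A summand is positive only if its logarithm is below $4G/(\eta(D+1))\le1$. In that case $|\Delta_i|\le8Go_i/\eta$, and the summand is at most $16G^2o_i/\eta$. Multiplying by $\eta$ gives $\frac12\|\mathcal G\|_1^2\le\epsilon\|\mathcal G\|_1+\epsilon^2$, which proves (b). ∎

### A.5 Proof of Theorem 3

Every move has Euclidean length $\rho$. A gradient difference at level $j<B$ therefore has norm at most $2^jL\rho=c_j$. Also, $c_B\ge G$. Each forward difference has error at most $L\nu d/2$, so all queries are valid.

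For the estimator at one level, the remainder of the algorithm is a caller with independent randomness. By Theorem 2, all answers are accurate with probability at least $1-\delta$. The recursion $t\mapsto t'$ strictly increases the level, so $g_t$ contains at most one answer from each level. Hence
$$\|g_t-\nabla l(x_t)\|_\infty\le\sum_{j=0}^Bc_j\alpha_j=\epsilon/4.\tag{11}$$

Put $\Delta=y_t-x_t$. The optimality condition of (2) is
$$s_t=-g_t-\tfrac\epsilon4z-L\Delta,\qquad\|z\|_\infty\le1,\quad\langle z,\Delta\rangle=\|\Delta\|_1.\tag{12}$$
If $\|\Delta\|_2\le\rho$, then (11), (12) and smoothness give
$$\|\nabla l(y_t)+s_t\|_\infty\le L\rho+\epsilon/4+\epsilon/4+L\rho=\epsilon.$$
Otherwise, let $c=\rho/\|\Delta\|_2<1$. Convexity gives $h(x_{t+1})-h(x_t)\le c\langle s_t,\Delta\rangle$, and so
$$f(x_{t+1})-f(x_t)\le c\langle\nabla l(x_t)-g_t,\Delta\rangle-\frac{c\epsilon}4\|\Delta\|_1-cL\|\Delta\|_2^2+\frac{L\rho^2}2\le-\frac{\epsilon^2}{32L}.\tag{13}$$
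Since $T$ such moves would decrease $f$ by more than $R$, the algorithm returns a point.

A probe takes at most four evaluations. By Theorem 2, the numbers of samples and evaluations are, respectively,
$$\sum_j\tilde O\big(4^j+2^j\sqrt{k_j}\big)=\tilde O\big(4^B+\sqrt{T2^B}\big),\qquad\sum_j\tilde O\big(k_j4^j\ln(2Q)\big)=\tilde O\big((T2^B+4^B)\ln(2Q)\big).\tag{14}$$
Substituting $T$, $Q=d$ and $2^B\le8G/\epsilon$ completes the proof. ∎

### A.6 Proof of Corollary 1

For each $\Lambda\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, perform two runs:

- Algorithm 2 with $\Lambda$ in place of $G,L,R$, with $\epsilon=\Lambda/N$ and $\delta=N^{-2}$;
- steps 2 and 3 of Algorithm 2 with $g_t=0$, with $\Lambda$ in place of $L,R$, and with $\epsilon=4\Lambda$.

Clipping and the caps on hits and iterations make every run well defined and keep it within the stated budgets, even if $\Lambda$ is too small. Every returned pair satisfies $s\in\partial h(x)$. There are at most $c=2(\lceil\log_2N\rceil+1)$ such candidates.

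For each candidate, estimate $\nabla l(x)$ by Lemma 1, using $cN^2$ fresh samples, $Q=d$, and forward differences with $\nu=1/(dN)$. That estimator is linear in the probes, so it does not need $G$. Output a candidate whose estimate $\tilde g$ minimises $\|\tilde g+s\|_\infty$.

Let $e$ be the largest estimation error. Integrating the tail bound of Lemma 1 and summing over the candidates gives $\mathbb Ee^2=O((G^2+L^2)/N^2)$.

Some grid value satisfies $\Lambda_*\le\Lambda<2\Lambda_*$. By Theorem 3, its first run achieves $\|\nabla l(x)+s\|_\infty\le\Lambda/N$ with probability at least $1-N^{-2}$. Its second run always satisfies (11), so it always achieves $4\Lambda$. The best candidate's value therefore has second moment at most $17\Lambda^2/N^2$. The selected candidate is worse by at most $2e$. ∎

### A.7 Proof of Theorem 4

If $d<1/\tau$, apply Theorem 3 and Lemma 2(a), using $\ln(2d)\le\ln(2/\tau)$.

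Now let $d\ge1/\tau$. Each point of $\mathcal K$ has at most $D/\tau$ entries exceeding $\tau$ in absolute value, so $|I|\le Q$ throughout. Work on the event that Theorem 2 holds at all levels, and define the full vectors $g_t$ from the vectors $\hat\mu$ it provides. Then (11) holds.

The supports of all answers together contain at most $\Sigma$ indices. Each repeated solution of (2) is caused by one of these indices entering $I$. The limit of $T+\Sigma$ solutions is therefore never exceeded.

When the repetitions at step $t$ end, let $F=\operatorname{supp}(g_t)\setminus I$. Then $|F|\le\Sigma$. For $i\in F$, we have $|y_{t,i}|\le\tau$. We also have $|x_{t,i}|\le\tau$, because $x_t$ is a convex combination of $x_0$ and earlier solutions. Since $\|g_t\|_\infty\le2G$,
$$|\langle g_t-g_t^I,y_t-x_t\rangle|\le4\Sigma G\tau\le\frac{\epsilon^2}{64L}.$$
Calculation (13) with $g_t^I$ thus gives a decrease of at least $\epsilon^2/(64L)$ per move. The algorithm returns within $T$ steps.

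At termination, put $w=\nabla l(y_t)+s_t$. Outside $F$, the vectors $g_t^I$ and $g_t$ agree, so $|w_i|\le\epsilon$ as before. On $F$, (12) with $g_t^I$ gives $|s_{t,i}|\le\epsilon/2$, so $|w_i|\le2G$. Finally,
$$\sum_{i\in F}(|y_{t,i}|+1/d)\le2\Sigma\tau\le\frac{\epsilon^2}{16G^2}.$$
Lemma 2(b) proves the guarantee. The costs follow from (14), since neither $Q$ nor $\tau$ depends on $d$. ∎

### A.8 Proof of Proposition 1

Let $\mathcal K=[-1,1]$, $r=0$, $x_0=0$ and $l(x;\xi)=G(1+\xi x)$. Let $\xi\in\{\pm1\}$ have mean $\beta$ or $-\beta$, where $\beta=4\epsilon/G\le1/2$. Both assumptions hold. Only the minimising endpoint has residual at most $\epsilon$.

For the gradient map, note that $\phi_1''\le2$. If $x^+$ is interior, then $|\mathcal G(x,\eta)|\ge2\epsilon$. Otherwise $x^+$ is the minimising endpoint, and $|\mathcal G(x,\eta)|\le\epsilon<\eta$ forces $|x-x^+|<1$. Under either criterion, the sign of a successful output identifies the distribution.

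The two laws of $n$ samples must therefore have total variation distance at least $1/3$. Their relative entropy is $n\beta\ln\frac{1+\beta}{1-\beta}\le4n\beta^2$. Pinsker's inequality gives $4n\beta^2\ge2/9$, that is, $n\ge G^2/(288\epsilon^2)$. ∎
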